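# The Four Regret Rates of Non-Cooperative Configurable MDPs with Deterministic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Non-Cooperative Configurable Markov Decision Process, a configurator selects one of $M$ known transition models in each of $K$ episodes and observes how an agent reacts. Its regret is known to stay bounded, by a constant that grows with $M$ and with the number of states. Which property of the agent makes this possible? We answer this question for every class of deterministic agents with finitely many actions, every horizon $H\ge3$, and all $2\le M\le K$, in the worst case over finite environments of any size. Up to constants depending on the class and on $H$, a class with at least two agents has one of four minimax regret rates: constant, a rate that moves from $M$ to $\log K$ as $M$ grows, $M\log(eK/M)$, or $\sqrt{MK}$. The rate is decided by whether the eluder dimension, the star number, and the Natarajan dimension are finite. For returns in $[0,1]$, the supremum of the minimax regret over $M$ and $K$ equals the eluder dimension exactly. Finally, we apply the classification to best-responding agents. In unrestricted environments with $H\ge4$, any reward class with infinitely many inequivalent rewards is as hard as an unstructured bandit.

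## 1 Introduction

Configurable Markov Decision Processes [2] describe environments whose dynamics can be adjusted. The party that adjusts them need not share the goals of the party that acts in them. A road authority, for instance, chooses a traffic plan to protect a residential area, while a commuter only wants a short trip. Ramponi, Metelli, Concetti, and Restelli [1] formalized such problems as Non-Cooperative Configurable MDPs (NConf-MDPs). They showed that a configurator who observes the agent's actions can keep its regret bounded forever, however close the configurations are in value. No algorithm can do this in an ordinary stochastic bandit.

Their bound is polynomial in the number of states and linear in the number $M$ of configurations. To remove $M$, they use samples of the agent's reward and a coverage assumption. In a large environment, however, the configurator must generalize from a model of the agent. For which models does the regret remain bounded? For which ones do actions alone remove the dependence on $M$? And what is the regret in the remaining cases? We settle these questions for deterministic agents.

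**Contributions** We describe what is known about the agent by an arbitrary *response class* of deterministic rules with finitely many actions (Section 3). We study the minimax regret over all finite environments with known dynamics and horizon $H\ge3$. Our main result is that exactly four rates occur for $2\le M\le K$ (Section 4). In particular, for a fixed $M\ge2$, the regret is bounded in $K$ if and only if the class has finite star number. The optimal bound that is uniform in both $M$ and $K$ is exactly the eluder dimension.

The upper bounds are in Section 5. They include an algorithm with regret $O(\log(MK))$ for every class of finite star number. The matching lower bounds are in Section 6. Section 7 treats best-responding agents. It gives the rate of every convex reward class when the agent decides once per episode, and of every reward class in unrestricted environments with $H\ge4$. Proofs are in Appendix B. Appendix C extends the eluder identity to agents that break ties adversarially, a setting left open in [1].

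## 2 Preliminaries

An NConf-MDP [1] is a tuple $(\mathcal S,\mathcal A,\mathcal P,\mu,r_c,r_o,H)$. The state space $\mathcal S$ is finite, $\mathcal A=[A]$ with $A\ge2$, and $\mathcal P=\{p_1,\dots,p_M\}$ is a set of transition models, called configurations. The initial distribution is $\mu$, and $r_c,r_o:\mathcal S\to[0,1]$ are the rewards of the configurator and the agent. An episode produces a trajectory $(s_1,a_1,\dots,a_{H-1},s_H)$.

We normalize the configurator's return so that $\sum_h r_c(s_h)\le1$ on every feasible trajectory. Multiplying our upper bounds by $H$ gives the scale of [1].

## 3 Response Classes

**Definition 3.1.** *Let $\mathcal X$ be any set of situations. A response class is a set $\mathcal F$ of rules $f:\mathcal X\to\mathcal A$. An instance consists of $(\mathcal S,\mathcal A,\mathcal P,\mu,r_c,H)$ and a map $\chi:[M]\times\mathcal S\times[H-1]\to\mathcal X$. Under configuration $i$, in state $s$ at step $h$, the agent with rule $f$ plays $f(\chi(i,s,h))$.*

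We include in $\mathcal X$ a dummy situation $\bot$, where every rule plays action 1, to mark steps without a choice.

Taking $\chi(i,s,h)=(i,s,h)$ gives the tabular model of [1] with deterministic agents. Taking $\chi(i,s,h)=(s,h)$ gives an agent with a fixed policy, as in [3]. For a best-responding agent, the situation is the decision problem that remains from $(s,h)$ under $p_i$, and each candidate reward defines a rule.

**Definition 3.2.** *Consider rules $f_0,\dots,f_n\in\mathcal F$ and situations $x_1,\dots,x_n$ with $f_j(x_j)\ne f_0(x_j)$ for all $j\in[n]$.*

- *They form an eluder sequence if $f_j(x_t)=f_0(x_t)$ whenever $t<j$. The eluder dimension $\mathfrak e$ [4, 5, 6] is the supremum of such $n$.*
- *They form a star centered at $f_0$ if $f_j(x_t)=f_0(x_t)$ whenever $t\ne j$. The star number $\mathfrak s$ [7] is the supremum of such $n$.*

*Situations $x_1,\dots,x_n$ are shattered if there are actions $a_j\ne b_j$ such that $\mathcal F$ realizes all $2^n$ choices between them. The Natarajan dimension $\mathfrak d$ [8] is the supremum of such $n$.*

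We assume $|\mathcal F|\ge2$, so that $1\le\mathfrak d\le\mathfrak s\le\mathfrak e\le|\mathcal F|-1$.

## 4 Problem Formulation and Main Results

The configurator knows the instance, $\mathcal F$, and $K$, but not the agent's rule $f\in\mathcal F$. In episode $k$, it selects a configuration $I_k$. Let $V_i(f)$ be its expected return under configuration $i$, let $V^*(f)=\max_iV_i(f)$, and let $\Delta_i(f)=V^*(f)-V_i(f)$. The minimax regret is

$$R_{\mathcal F}(M,K)=\sup_{\text{instances}}\ \inf_{\text{algorithms}}\ \max_{f\in\mathcal F}\ \mathbb E\Big[\sum_{k=1}^K\Delta_{I_k}(f)\Big].$$

The supremum ranges over instances with horizon $H$, at most $M$ configurations, and any finite number of states.

**Agent's Feedback** The configurator observes the trajectory, which is the action feedback of [1]. A trajectory *refutes* a rule $g$ if it contains an action that $g$ would not have played. Let $\rho_i(f,g)$ be the probability that an episode of agent $f$ under configuration $i$ refutes $g$. Running both rules with the same transition randomness shows that $\rho_i$ is symmetric and that

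$$|V_i(f)-V_i(g)|\le\rho_i(f,g).\tag{1}$$

For a distribution $q$ on $[M]$, we write $\rho_q=\sum_iq_i\rho_i$.

**Connections with Bandit Algorithms** Treating configurations as arms gives regret $O(\sqrt{MK})$ for every class [9]. The next theorem determines when, and by how much, a model of the agent improves on this.

**Theorem 4.1** (Classification). *Let $H\ge3$, $2\le M\le K$, and $\ell=\ln K/\ln(2+\ln K)$. Every response class with at least two rules falls in exactly one of the following cases.*

| Case | Condition | $R_{\mathcal F}(M,K)$ | Example |
|---|---|---|---|
| I | $\mathfrak e<\infty$ | $\Theta(1)$ | finite classes |
| II | $\mathfrak e=\infty,\ \mathfrak s<\infty$ | $\Theta\big(\min\{\ln K,\ \ell\ln(1+M/\ell)\}\big)$ | thresholds on $\mathbb R$ |
| III | $\mathfrak s=\infty,\ \mathfrak d<\infty$ | $\Theta\big(M\ln(eK/M)\big)$ | intervals on $\mathbb R$ |
| IV | $\mathfrak d=\infty$ | $\Theta(\sqrt{MK})$ | all rules on $\mathbb N$ |

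*The constants in the lower bounds are absolute. Those in the upper bounds depend only on $\mathcal F$, $A$, and $H$.*

Rate II is $\Theta(M)$ for $M\le\ell$ and $\Theta(\ln K)$ for $M\ge\ln^2K$. Thus a finite star number is necessary and sufficient for two different goals: bounded regret for fixed $M$, and regret logarithmic in both $M$ and $K$.

**Theorem 4.2** (Optimal uniform constant). *Let $H\ge3$. Then $R_{\mathcal F}(M,K)\le\mathfrak e$ for all $M,K$. For every positive integer $n\le\mathfrak e$ and every $\delta\in(0,1/3)$,*

$$R_{\mathcal F}(n+1,K)\ge(1-3\delta)n\qquad\text{whenever }K\ge(4n/\delta^3)^n.$$

*Hence $\sup_{M,K}R_{\mathcal F}(M,K)=\mathfrak e$.*

## 5 Configuration Learning Algorithms

Each algorithm keeps a set $W$ of unrefuted rules. We write $\overline V_i(W)=\max_{g\in W}V_i(g)$ and $\underline V_i(W)=\min_{g\in W}V_i(g)$. These extrema exist because an instance involves finitely many situations.

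### 5.1 Optimistic Configuration Learning

The first algorithm applies the optimism of [1] to a general class.

---

**Algorithm 1** Optimistic Configuration Learning

1. Set $W=\mathcal F$.
2. In each episode, play $I_k\in\arg\max_i\overline V_i(W)$ and remove the refuted rules from $W$.

---

**Regret Guarantees** A configuration with gap $\Delta$ is abandoned once it has refuted all rules at distance at least $\Delta$ from the truth. We show that this takes at most $4\mathfrak s/\Delta$ plays in expectation, so the gap cancels.

**Theorem 5.1.** *The expected regret of Algorithm 1 is at most $\min\{\mathfrak e,4\mathfrak sM\}$. For $K\ge M$, it is also $O(\mathfrak dM\ln(\mathfrak dAHK/M))$.*

### 5.2 Centered Configuration Learning

Optimism may test the configurations one at a time. To avoid this, we use a reference rule whose refutation is always informative.

**Lemma 5.1.** *Let $\mathfrak s<\infty$, and let $\nu$ be a distribution on a finite set $W\subseteq\mathcal F$. There is a rule $c\in W$, called a center of $\nu$, such that $c(x)\ne a$ implies $\nu\{g:g(x)\ne a\}\ge1/(\mathfrak s+1)$.*

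Let $c$ be a center of the uniform distribution on $W$. Define

$$\epsilon=\max_{g\in W}V^*(g)-\min_{g\in W}V^*(g),\qquad \mathcal G=\{g\in W:|V^*(g)-V^*(c)|>\epsilon/4\}.$$

One mixture of configurations tests all of $\mathcal G$ at a speed proportional to its cost.

**Lemma 5.2.** *If $\epsilon>0$, there is a distribution $q$ on $[M]$ such that*

$$\rho_q(c,g)\ge\frac{\epsilon+\sum_iq_i\Delta_i(c)}{4(\mathfrak s+1)}\qquad\text{for all }g\in\mathcal G.\tag{2}$$

---

**Algorithm 2** Centered Configuration Learning

1. Let $W_0\subseteq\mathcal F$ be a maximal set whose distinct members satisfy $\max_i\rho_i(g,g')>K^{-2}$. Set $W=W_0$.
2. Repeat the following phase, removing refuted rules after every episode. If $W$ becomes empty, play arbitrarily.
   - Compute $c$, $\epsilon$, and $\mathcal G$ from $W$.
   - If $\epsilon\le1/K$, play a configuration optimal for $c$ until $c$ is refuted.
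   - Otherwise, choose $q$ satisfying (2). Play $I_k\sim q$ until either $c$ or all of $\mathcal G$ is refuted.

---

**Regret Guarantees** Each phase costs $O(\mathfrak s^2)$. A completed phase either shrinks $W$ by a fixed factor or halves $\epsilon$. Neither kind of progress is ever undone, so the two logarithms add.

**Theorem 5.2.** *If $\mathfrak s<\infty$, then for all $M,K\ge2$ the expected regret of Algorithm 2 is $O\big(\mathfrak s^3\mathfrak d\,(\ln(\mathfrak dMK)+H\ln A)\big)$.*

### 5.3 Randomized Configuration Elimination

When $M$ is close to $\ln K$, both previous bounds can be improved.

---

**Algorithm 3** Randomized Configuration Elimination

1. Set $W=\mathcal F$, $C_1=[M]$, $\lambda=\sqrt{2+\ln K}$, $n=\lceil2\ell\rceil$, and $\epsilon_j=\lambda^{-j}$. Remove refuted rules after every episode.
2. For epochs $j=1,\dots,n$:
   - Draw $b$ uniformly from $C_j$. Play it until $\overline V_b(W)-\underline V_b(W)\le\epsilon_j$, and set $v=\underline V_b(W)$.
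   - Say that a set $W'$ *settles* $i$ if $\overline V_i(W')<v$ or $\overline V_i(W')-\underline V_i(W')\le\epsilon_j$.
   - For rounds $u=1,\dots,\lceil\log_2M\rceil$, let $W_u$ be the set $W$ at the start of the round. Select each $i\in C_j$ not settled by $W_u$ independently, with probability $\pi_u=\min\{1,2^u/M\}$. Play each selected $i$ until it is settled by the members of $W_u$ consistent with its own new episodes.
   - Set $C_{j+1}=\{i\in C_j:\overline V_i(W)\ge\max_{i'\in C_j}\underline V_{i'}(W)\}$.
3. Play any member of $C_{n+1}$ in the remaining episodes.

---

**Regret Guarantees** Random selection settles every subset of configurations after testing logarithmically many of its members in expectation. This applies in particular to the unknown subset that is expensive in the current epoch.

**Theorem 5.3.** *If $\mathfrak s<\infty$ and $\max\{2,\ell\}\le M\le\ln^2K$, the expected regret of Algorithm 3 is $O(\mathfrak s^2\ell\ln(1+M/\ell))$.*

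## 6 Lower Bounds

All our hard instances give the agent at most one decision per episode.

**Theorem 6.1.** *Let $H\ge3$ and $2\le M\le K$. Then $R_{\mathcal F}(M,K)\ge1/2$, and the following hold with absolute constants.*

*(a) Suppose $\mathfrak e=\infty$ and $\mathfrak s<\infty$. If $B\ge1$ and integers $m,n\ge1$ satisfy $mn<M$ and $(800Bm^2)^n\le K$, then*

$$R_{\mathcal F}(M,K)\ge\min\Big\{B,\ \frac n{32}\log_2(2m)\Big\}.$$

*(b) If $\mathfrak s=\infty$, then $R_{\mathcal F}(M,K)=\Omega(M\ln(eK/M))$.*

*(c) If $\mathfrak d=\infty$, then $R_{\mathcal F}(M,K)=\Omega(\sqrt{MK})$.*

Part (a) nests $n$ binary searches, each over $m$ configurations. A fine search would also reveal the answers to the coarser ones, but its informative states are rare. Waiting for them is too expensive if a coarse configuration is optimal. The configurator must therefore pay for every search.

## 7 Best-Responding Agents

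Let $\mathcal Z$ be a set of outcomes and $\mathcal R\subseteq[0,1]^{\mathcal Z}$ a known reward class. Each state has a known outcome $z(s)$, and $r_o(s)=r(z(s))$ for an unknown $r\in\mathcal R$. The agent plays the lowest-indexed action that maximizes its optimal Q-value. As before, the number of states is finite but unrestricted, and $2\le M\le K$.

We call an NConf-MDP *single-decision* if every feasible trajectory has at most one step whose transition depends on the action.

**Theorem 7.1.** *Let $H\ge3$, let $\mathcal R$ be convex, and let $D$ be the dimension of its linear span modulo constant functions. The minimax regret over single-decision NConf-MDPs is at most $2$ if $D\le1$. It has rate II if $D=2$, rate III if $3\le D<\infty$, and rate IV if $D=\infty$. The rates are unchanged if the configurator also observes Bernoulli samples of the agent's rewards.*

For example, take $\mathcal R=[0,1]^{\mathcal Z}$. Three outcomes allow bounded regret for fixed $M$, and four outcomes do not. A second decision changes the picture further. Call two rewards *equivalent* if one is a positive multiple of the other plus a constant.

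**Theorem 7.2.** *Let $H\ge4$ and let $\mathcal R$ be arbitrary. If $\mathcal R$ has $N<\infty$ equivalence classes, the minimax regret over all NConf-MDPs with action feedback is at most $N-1$. Otherwise it is $\Theta(\sqrt{MK})$.*

Hence one unknown real trade-off in the agent's reward can make the problem as hard as an unstructured bandit.

## 8 Related Works

The closest work is [1], whose action-feedback bound is $O(MH^3|\mathcal S|^2)$ for deterministic agents, on its own scale. Maran et al. [3] study continuous configuration sets against a fixed policy and obtain constant regret in their deterministic setting. Neither paper characterizes the agent models that permit bounded regret. For Stackelberg games, hardness results under action feedback appear in [18, 19, 23], and [20] gives a combinatorial dimension for followers whose type depends on a context.

Bounded regret in structured bandits [16, 17] depends on the gaps of the instance, whereas our bounds are uniform. The decision-estimation coefficient [21] covers much more general problems, but its upper and lower bounds differ by an estimation-complexity factor. In form, Theorem 4.1 resembles the classification of partial monitoring games [22].

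Foster et al. [5] relate the star number and the eluder dimension to gap-dependent logarithmic regret in contextual bandits. This is the nearest use of these dimensions that we know. There the learner chooses actions and receives noisy rewards. Here it chooses the dynamics and sees the actions exactly.

Several of our tools are known. The bound by $\mathfrak e$ is the usual eluder argument [4, 11]. The leave-one-out use of the star number follows Hanneke [12]. Lemma 5.1 is a version of the proper halving argument of [13], and Algorithm 3 uses the sampling lemma of [14]. The Ramsey step in Lemma B.4 extends [6] to several actions. To our knowledge, the classification, Algorithms 2 and 3, the lower bounds in Theorems 4.2 and 6.1(a), and Section 7 are new.

## 9 Conclusions

For deterministic agents with finitely many actions and known dynamics, the minimax regret of configuration has one of four rates. The star number decides whether it stays bounded for a fixed number of configurations. The eluder dimension is the optimal bound when that number is unrestricted. Open problems include infinite action sets and a full classification for adversarial tie-breaking.

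### Limitations and Societal Impact

The results concern worst-case environments and assume that the true rule belongs to the class. We make no claim of computational efficiency, or of optimal dependence on $\mathfrak s$, $\mathfrak d$, $A$, and $H$ in cases II and III. Learning to configure an environment can serve to steer people against their interests, which any application should take into account.

## References

[1] G. Ramponi, A. M. Metelli, A. Concetti, M. Restelli. Learning in non-cooperative configurable Markov decision processes. NeurIPS, 2021.

[2] A. M. Metelli, M. Mutti, M. Restelli. Configurable Markov decision processes. ICML, 2018.

[3] D. Maran et al. Online Markov decision processes configuration with continuous decision space. AAAI, 2024.

[4] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NIPS, 2013.

[5] D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. arXiv:2010.03104.

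[6] G. Li, P. Kamath, D. Foster, N. Srebro. Understanding the eluder dimension. NeurIPS, 2022.

[7] S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.

[8] B. K. Natarajan. On learning sets and functions. Machine Learning, 1989.

[9] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[10] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Computing, 2002.

[11] Z. Wen, B. Van Roy. Efficient exploration and value function generalization in deterministic systems. NIPS, 2013.

[12] S. Hanneke. Refined error bounds for several learning algorithms. JMLR, 2016.

[13] S. Hanneke, R. Livni, S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. COLT, 2021.

[14] B. Gärtner, E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. Discrete & Computational Geometry, 2001.

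[15] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.

[16] S. Bubeck, V. Perchet, P. Rigollet. Bounded regret in stochastic multi-armed bandits. COLT, 2013.

[17] T. Lattimore, R. Munos. Bounded regret for finite-armed structured bandits. NIPS, 2014.

[18] G. Zhao, B. Zhu, J. Jiao, M. I. Jordan. Online learning in Stackelberg games with an omniscient follower. ICML, 2023.

[19] B. Peng, W. Shen, P. Tang, S. Zuo. Learning optimal strategies to commit to. AAAI, 2019.

[20] M.-F. Balcan, K. Fragkia, K. Harris. Learning in structured Stackelberg games. arXiv:2504.09006.

[21] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.

[22] G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, C. Szepesvári. Partial monitoring: Classification, regret bounds, and algorithms. Mathematics of Operations Research, 2014.

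[23] M. Bollini, F. Bacchiocchi, S. Coutts, M. Castiglioni, A. Marchesi. Learning in Bayesian Stackelberg games with unknown follower's types. arXiv:2602.00771.

# A Notation

| Symbol | Meaning |
|---|---|
| $M,K,H,A$ | Numbers of configurations, episodes, steps, and actions |
| $\mathcal X,\mathcal F,W$ | Situations, response class, unrefuted rules |
| $\mathfrak e,\mathfrak s,\mathfrak d$ | Eluder dimension, star number, Natarajan dimension |
| $V_i(f),V^*(f),\Delta_i(f)$ | Value, optimal value, and gap under rule $f$ |
| $\rho_i(f,g)$ | Probability that $f$ refutes $g$ under configuration $i$ |
| $\ell$ | $\ln K/\ln(2+\ln K)$ |

# B Missing Proofs

A *seed* for a configuration specifies an initial state and a successor for every $(s,a,h)$, all drawn independently. A seed and a rule determine a trajectory. When comparing two agents, we give them the same seeds and the same internal randomness of the algorithm. We omit the argument $f$ from $V_i$, $V^*$, and $\Delta_i$ when it is the true rule.

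Besides the finite minimax and Ramsey theorems, we use three standard facts.

- **(F1)** A class of Natarajan dimension $\mathfrak d$ has at most $(nA^2)^{\mathfrak d}$ restrictions to $n$ situations [8].
- **(F2)** Suppose a finite family of events has at most $\Pi$ traces on any $2t$ points, and $t\ge8/\gamma$. Then $t$ independent samples miss some event of probability at least $\gamma$ with probability at most $2\Pi\,2^{-\gamma t/2}$ [15].
- **(F3)** For $2\le M\le K$, the minimax expected regret of $M$-armed stochastic bandits with rewards in $[0,1]$ is $\Theta(\sqrt{MK})$. The lower bound holds for Bernoulli arms [9, 10].

## B.1 Proofs of Section 5.1

**Lemma B.1.** *Let $\mathcal D_1,\dots,\mathcal D_t$ be sets of trajectories generated by $f\in\mathcal F$. Call $\mathcal D_j$ essential if it refutes a rule that none of the other sets refutes. At most $\mathfrak s$ sets are essential.*

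*Proof.* For each essential set, choose such a rule and a situation at which the set refutes it. That rule agrees with $f$ on all situations occurring in the other sets. These choices form a star centered at $f$. ∎

**Lemma B.2.** *Fix $f\in\mathcal F$, a distribution $q$, and $\gamma\in(0,1]$. Generate independent episodes with agent $f$ and configurations drawn from $q$. Let $\tau$ be the first time at which every $g$ with $\rho_q(f,g)\ge\gamma$ has been refuted. Then*

$$\mathbb E\tau\le\frac{4\mathfrak s}\gamma\qquad\text{and}\qquad\mathbb E\tau=O\Big(\frac{\mathfrak d}\gamma\ln\frac{\mathfrak dAH}\gamma\Big).$$

*Proof.* If $\Pr(\tau>t)\le1/2$, then considering independent blocks of $t$ episodes gives $\mathbb E\tau\le2t$.

By Lemma B.1 and exchangeability, the last of $t+1$ episodes is essential with probability at most $\mathfrak s/(t+1)$. Given $\tau>t$, it is essential with probability at least $\gamma$. Thus $\Pr(\tau>t)\le\mathfrak s/(\gamma(t+1))$. Taking $t=\lfloor2\mathfrak s/\gamma\rfloor$ proves the first bound.

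For the second, consider the events "the episode refutes $g$". Their traces on $2t$ episodes depend on $g$ through at most $2tH$ situations. By (F1) and (F2), $\Pr(\tau>t)\le2(2tHA^2)^{\mathfrak d}2^{-\gamma t/2}$. This is at most $1/2$ for $t=\lceil C\mathfrak d\gamma^{-1}\ln(\mathfrak dAH/\gamma)\rceil$ with a large absolute constant $C$. ∎

**Proof of Theorem 5.1.** Let $g_k\in W$ attain $\overline V_{I_k}(W)$. Since $f\in W$, inequality (1) gives

$$\Delta_{I_k}\le V_{I_k}(g_k)-V_{I_k}(f)\le\rho_{I_k}(f,g_k).\tag{3}$$

The expected regret is therefore at most the expected number of episodes $k$ that refute $g_k$. These rules, with the situations refuting them, form an eluder sequence with $f_0=f$. There are at most $\mathfrak e$ of them.

By (3), a suboptimal configuration $i$ is played only while some unrefuted $g$ has $\rho_i(f,g)\ge\Delta_i$. Apply Lemma B.2 to the episodes of $i$, with $\gamma=\Delta_i$. Its contribution to the regret is at most $4\mathfrak s$, and also $O(\mathfrak d\ln(\mathfrak dAH/\Delta_i))$. Configurations with $\Delta_i\le M/K$ contribute at most $M$ in total. Summing proves the two remaining bounds. ∎

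## B.2 Proofs of Section 5.2

**Proof of Lemma 5.1.** If there is no center, $W$ is covered by sets $\{g:g(x)\ne a\}$ of measure less than $1/(\mathfrak s+1)$. Take a minimal subcover, indexed by $(x_j,a_j)_{j\in[t]}$. Counting measure gives $t\ge\mathfrak s+2$.

By minimality, there are rules $g_j$ with $g_j(x_j)\ne a_j$ and $g_j(x_u)=a_u$ for $u\ne j$. Then $g_1,\dots,g_{t-1}$ form a star centered at $g_t$, of size greater than $\mathfrak s$. This is a contradiction. ∎

**Proof of Lemma 5.2.** First, every $g\in\mathcal G$ has a configuration $i$ with

$$\rho_i(c,g)\ge(\epsilon+\Delta_i(c))/4.\tag{4}$$

If $V^*(g)>V^*(c)+\epsilon/4$, take $i$ optimal for $g$. Then $V_i(g)-V_i(c)>\epsilon/4+\Delta_i(c)$. If $V^*(g)<V^*(c)-\epsilon/4$, take $i$ optimal for $c$. Then $\Delta_i(c)=0$ and $V_i(c)-V_i(g)>\epsilon/4$. In both cases, (1) gives (4).

Now let $\nu$ be any distribution on $\mathcal G$. Let $g$ be a center of $\nu$, and choose $i$ as in (4). A trajectory that refutes $g$ refutes a set of $\nu$-measure at least $1/(\mathfrak s+1)$. Hence

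$$\mathbb E_{g'\sim\nu}\Big[\rho_i(c,g')-\frac{\epsilon+\Delta_i(c)}{4(\mathfrak s+1)}\Big]\ge0.$$

The minimax theorem on $[M]\times\mathcal G$ gives (2). ∎

**Proof of Theorem 5.2.** *Cost of a phase.* Suppose first that $f\in W_0$, and condition on the start of a phase. Since $f,c\in W$,

$$\Delta_i(f)\le\epsilon+\Delta_i(c)+\rho_i(f,c).$$

The last term is the probability of refuting $c$. This happens at most once in the phase, so these terms have expected sum at most $1$. In phases with $\epsilon\le1/K$, the other terms sum to at most $1$ over the whole interaction.

In any other phase, put $\kappa=\epsilon+\sum_iq_i\Delta_i(c)$. Until $c$ is refuted, the episodes coincide with those of agent $c$. The phase therefore lasts no longer than agent $c$ would take to refute all of $\mathcal G$. By (2) and Lemma B.2, its expected length is at most $16\mathfrak s(\mathfrak s+1)/\kappa$. Its expected regret is at most $16\mathfrak s(\mathfrak s+1)+1$.

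*Number of phases.* Refuting $c$ removes at least a fraction $1/(\mathfrak s+1)$ of $W$. This happens at most $(\mathfrak s+1)\ln|W_0|$ times. Refuting all of $\mathcal G$ at least halves $\epsilon$, which never increases. This ends at most $\lceil\log_2K\rceil$ phases. The expected regret is thus $O(\mathfrak s^3\ln|W_0|+\mathfrak s^2\ln K)$.

*Size of $W_0$.* Suppose $y=\ln|W_0|>0$. Draw $t=\lceil2K^2y\rceil\le4K^2y$ seeds for each configuration. Two fixed members of $W_0$ produce the same trajectories on all these seeds with probability at most $e^{-t/K^2}\le|W_0|^{-2}$. Hence some choice of seeds distinguishes all members.

Each seed can lead to at most $A^H$ situations. By (F1), $y\le\mathfrak d\ln(4MK^2A^{H+2}y)$. Using $\ln y\le y/(2\mathfrak d)+\ln(2\mathfrak d)$, we obtain $y\le2\mathfrak d\ln(8\mathfrak dMK^2A^{H+2})$.

*General $f$.* By maximality, some $g\in W_0$ has $\max_i\rho_i(f,g)\le K^{-2}$. The interactions with $f$ and $g$ coincide with probability at least $1-1/K$, and their gaps differ by at most $2K^{-2}$. The expected regret under $f$ exceeds that under $g$ by at most $3$. ∎

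## B.3 Proofs of Section 5.3

A *run* is the block of episodes devoted to $b$ or to one selected configuration. We analyze all epochs to completion, which can only increase the regret. If a set settles $i$, so does each of its nonempty subsets.

**Lemma B.3.** *Fix an epoch and the history before its first round. For any $Y\subseteq C_j$, the expected number of members of $Y$ selected during the rounds is $O(\mathfrak s\ln(2+|Y|))$.*

*Proof.* Consider round $u$, and let $Y'$ be the unsettled part of $Y$. For every $i\in Y'$, draw in advance the data $\mathcal D_i$ that its run would produce. These data are independent of the selected set $E\subseteq Y'$, and we condition on them. Let $W[E]$ consist of the members of $W_u$ consistent with $\mathcal D_i$ for all $i\in E$.

Suppose $i\in E$ is not settled by $W[E\setminus\{i\}]$. Since $W[\{i\}]$ settles $i$, some member of $W[E\setminus\{i\}]$ is refuted by $\mathcal D_i$. Lemma B.1 allows at most $\mathfrak s$ such indices. By independence of the selections,

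$$\mathbb E\,\#\{i\in Y'\setminus E:\ W[E]\text{ does not settle }i\}=\frac{1-\pi_u}{\pi_u}\,\mathbb E\,\#\{i\in E:\ W[E\setminus\{i\}]\text{ does not settle }i\}\le\frac{\mathfrak s}{\pi_u}.$$

Data from outside $Y$ can only settle more configurations. Thus each round $u\ge2$ selects at most $\mathfrak s\pi_u/\pi_{u-1}\le2\mathfrak s$ members of $Y$ in expectation.

Round $u$ also selects at most $2^u|Y|/M$ members in expectation. The rounds where this quantity is at most $2$ include the first, and contribute at most $4$ in total. For nonempty $Y$, there are at most $1+\log_2|Y|$ other rounds. ∎

**Proof of Theorem 5.3.** *Elimination.* An optimal configuration is never removed. The last round has $\pi_u=1$, so all of $C_j$ is settled at the end of the epoch. Every survivor has $\overline V_i\ge\underline V_b\ge v$, and hence $\overline V_i-\underline V_i\le\epsilon_j$. Comparing it with an optimal survivor gives

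$$\Delta_i\le2\epsilon_j\qquad\text{for all }i\in C_{j+1}.\tag{5}$$

This also holds for $j=0$. Since $\epsilon_n\le1/K$, step 3 costs at most $2$.

*Cost of a run.* A run on $i$ ends by the time it refutes all $g$ with $\rho_i(f,g)\ge\epsilon_j/2$. By Lemma B.2 and (5), its expected cost is at most

$$8\mathfrak s\Delta_i/\epsilon_j\le16\mathfrak s\lambda.\tag{6}$$

Call the epoch *good* if $\Delta_b\le2\epsilon_j$. In that case $v\ge V^*-3\epsilon_j$. If $\Delta_i\ge6\epsilon_j$, refuting all $g$ with $\rho_i(f,g)\ge\Delta_i/2$ gives $\overline V_i<V^*-\Delta_i/2\le v$. The run then costs at most $8\mathfrak s$ in expectation. Together with (6), every run in a good epoch has expected cost at most $48\mathfrak s$.

*Good epochs.* Let $Y_j=\{i\in[M]:2\epsilon_{j+1}<\Delta_i\le2\epsilon_{j-1}\}$. By (5) and (6), a run on a member of $C_j\setminus Y_j$ costs at most $16\mathfrak s/\lambda$. Apply Lemma B.3 to $C_j\cap Y_j$ and to $C_j\setminus Y_j$. A good epoch has expected cost

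$$O\big(\mathfrak s^2\ln(2+|Y_j|)+\mathfrak s^2\lambda^{-1}\ln M\big).$$

Each configuration lies in at most two sets $Y_j$. By concavity, $\sum_j\ln(2+|Y_j|)\le n\ln(2+2M/n)$.

*Other epochs.* By (6) and Lemma B.3, any other epoch has expected cost $O(\mathfrak s^2\lambda\ln M)$. Its conditional probability is the fraction of $C_j$ with gap above $2\epsilon_j$. By (5), this fraction is at most $1-|C_{j+1}|/|C_j|\le\ln(|C_j|/|C_{j+1}|)$. These probabilities sum to at most $\ln M$.

The total is $O\big(\mathfrak s^2[n\ln(2+2M/n)+n\lambda^{-1}\ln M+\lambda\ln^2M]\big)$. In the stated range of $M$, we have $n=\Theta(\ell)$, $\ln M=O(\lambda)$, and $\lambda\ln^2M=O(\ell)$. ∎

## B.4 Proofs of Section 6

We use *one-shot* instances. The initial state has situation $\bot$, and the configuration determines the law of the second state. That state is of one of two kinds. A *decision state* has a situation and a set of winning actions. Any other second state has situation $\bot$ and surely wins or surely loses.

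Winning leads to an absorbing state with reward $1/(H-2)$, and losing leads to an absorbing state with reward $0$. All other rewards are zero. The value of a configuration is then its winning probability.

For the bound $1/2$, take rules with $f(x)\ne g(x)$. Use two configurations that both surely present $x$. One wins exactly on action $f(x)$, and the other wins on all other actions. The first episode costs at least $1/2$ under $f$ or under $g$.

**Lemma B.4.** *If $\mathfrak e=\infty$ and $\mathfrak s<\infty$, then for every $L$ there are actions $a\ne b$, situations $x_1,\dots,x_L$, and rules $g_1,\dots,g_L$ such that $g_t(x_u)=a$ for $u\le t$ and $g_t(x_u)=b$ for $u>t$.*

*Proof.* In a long eluder sequence, color each pair $j<u$ by $(f_0(x_u),f_j(x_u))$. Ramsey's theorem gives an arbitrarily long subsequence with a single color $(a,b)$. Discard its first index. On the remaining indices, $f_0(x_u)=a$, while $f_j(x_u)$ equals $a$ for $u<j$ and $b$ for $u>j$.

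If $a=b$, this subsequence is a star, which is impossible once its length exceeds $\mathfrak s$. So $a\ne b$. Take the situations in odd positions and the rules in even positions. ∎

**Proof of Theorem 6.1(a).** *Construction.* Put $\beta=1/(800Bm^2)$ and $w_j=\beta^{j-1}/4$. Build an ordered tree of depth $n$. Every inner node has $2m$ children, ordered as peak 1, valley 1, …, peak $m$, valley $m$. Peaks are leaves. Valleys are inner nodes, except at depth $n$.

Number the leaves from left to right, and assign to leaf $t$ the rule $g_t$ of Lemma B.4. To a peak $t$, attach two decision states. Its *left state* has situation $x_t$ and winning action $a$. Its *right state* has situation $x_{t+1}$ and winning action $b$. Rule $g_t$ wins in both, and every other leaf wins in exactly one.

There is a safe configuration of value $1/2$, with no decision states, and a configuration $(j,u)$ for every *level* $j\in[n]$ and every $u\in[m]$. For each of the $m^{j-1}$ inner nodes at depth $j-1$, configuration $(j,u)$ gives probability $w_j$ to each state of that node's peak $u$. This uses total probability at most $1/2$. It gives probability $1/2-w_j/2-m^{j-1}w_j\in[0,1/2]$ to a sure win, and the rest to a sure loss. Its value is

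$$\tfrac12-\tfrac{w_j}2+w_j\,\mathbb 1\{\text{the true leaf is peak }u\text{ of a node at depth }j-1\}.$$

Suppose an algorithm has expected regret at most $B$ under every leaf. We bound its regret from below when the true leaf is a uniformly random valley of depth $n$.

*Probes and leaks.* Fix an inner node $v$ at depth $j-1$. A *probe* of $v$ is an episode that visits a state of one of the $m$ peaks that are children of $v$. Put $T=\lceil24B/w_j\rceil$, so that $T\le25B/w_j\le K$.

Draw a seed for every episode and every configuration. A *leak* occurs if, for an episode $k\le T$, the seed of some configuration of level greater than $j$ selects a state attached to a peak below $v$. This event depends only on the seeds, and

$$\Pr(\text{leak})\le T\cdot2mw_j\sum_{t\ge1}(m\beta)^t\le100Bm^2\beta=\tfrac18.$$

All leaves below $v$ agree at the states of peaks not below $v$. Without a leak, only probes distinguish these leaves during the first $T$ episodes.

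*A specific state must be probed.* Let $\sigma_u$ be the first episode that visits the right state of peak $u$ of $v$. If this peak is the true leaf, every configuration other than $(j,u)$ has gap at least $w_j/2$. Each play of $(j,u)$ visits that state with probability $w_j$. Hence

$$\mathbb E\min\{\sigma_u,K\}\le(2B+1)/w_j\le3B/w_j.$$

Markov's inequality gives $\Pr(\sigma_u>T)\le1/8$.

Among the states that probes can visit, this right state is the only one where peak $u$ differs from a leaf below valley $u$. Without a leak, their interactions therefore agree until that state is reached or $T$ episodes have passed. Under every leaf below valley $u$,

$$\Pr(\sigma_u\le T\text{ and no leak})\ge\tfrac34.\tag{7}$$

*Counting probes.* Let $q=\lfloor\log_2(1+m/2)\rfloor$. Fix seeds without a leak and fix the algorithm's randomness. For true leaves below $v$, the first $T$ episodes are determined by the binary answers to the probes. Over all these leaves, the first $q$ probes within those episodes can involve at most $2^q-1\le m/2$ states.

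Given that the random true leaf lies below $v$, its valley index $u$ is uniform and independent of the fixed randomness. So the right state of peak $u$ is among those states with probability at most $1/2$. By (7), there are at least $q+1$ probes with probability at least $1/4$. Since $(1+m/2)^2\ge2m$, we have $q+1\ge\frac12\log_2(2m)$. The expected number of probes of $v$ is thus at least $\frac18\log_2(2m)$.

Under a valley leaf, a play at level $j$ costs $w_j/2$. It probes the true ancestor at depth $j-1$ with probability $2w_j$. The expected regret at level $j$ is therefore one quarter of the expected number of these probes. Summing over the levels gives $\frac n{32}\log_2(2m)$. ∎

**Proof of Theorem 6.1(b).** Take a star centered at $f_0$, and write $f_x$ for its rule that deviates at $x$. At situation $x$, let every action other than $f_0(x)$ win.

First, let each of $M$ configurations surely present its own situation, and choose the truth uniformly among the corresponding rules. Until the optimal configuration is played, the observations are those of $f_0$. It is missed in the first $\lfloor M/2\rfloor$ episodes with probability at least $1/2$. The regret is $\Omega(M)$, which suffices when $K<256^2M$.

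Otherwise, put $N=\lfloor\sqrt{K/M}\rfloor\ge256$ and $B=(M-1)(\ln N)/16$. Use $M-1$ configurations that are uniform on disjoint groups of $N$ star situations, and a safe configuration of value $1/(2N)$. Suppose the expected regret under $f_0$ is at most $B$.

Under $f_0$, every play outside the safe configuration costs $1/(2N)$. Some other configuration $i$ is therefore played at most $N(\ln N)/8$ times in expectation. Let $E$ be the event that it is played at most $t=\lfloor N(\ln N)/4\rfloor$ times. Then $\Pr(E)\ge1/2$.

Draw the situations of $i$ in advance. Let $J$ count those absent from the first $t$ draws. Then $\mathbb EJ=N(1-1/N)^t\ge\sqrt N\ge16$. The absence indicators have nonpositive covariances, so $\operatorname{Var}J\le\mathbb EJ$. Chebyshev's inequality gives $\Pr(J<\mathbb EJ/2)\le1/4$, and hence $\mathbb E[J\mathbb 1_E]\ge\sqrt N/8$.

For some situation $x$ of $i$, the event that $E$ holds and $x$ is absent thus has probability at least $1/(8\sqrt N)$. On this event, the interaction with $f_x$ is identical to that with $f_0$. Under $f_x$, every configuration other than $i$ has gap at least $1/(2N)$. Since $t\le K/2$, the expected regret under $f_x$ is at least

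$$\frac K{32N^{3/2}}\ge\frac{M\sqrt N}{32}\ge B.$$

So $R_{\mathcal F}(M,K)\ge B=\Omega(M\ln(eK/M))$. ∎

**Proof of Theorem 6.1(c).** Take $MN$ shattered situations, with actions $a_x\ne b_x$, and let only $a_x$ win at $x$. Configuration $i$ is uniform on its own group of $N$ situations.

Any algorithm for this instance defines a Bernoulli bandit algorithm. When it selects $i$, draw $x$ from group $i$, pull arm $i$, and report $a_x$ on success and $b_x$ on failure. By (F3), some means $\theta_1,\dots,\theta_M$ make this algorithm suffer $\Omega(\sqrt{MK})$.

Now draw a rule with $f(x)=a_x$ independently with probability $\theta_i$ on group $i$, and $f(x)=b_x$ otherwise. The real and simulated interactions can be coupled until a situation repeats, which has probability at most $K^2/N$. Also, $\mathbb E\max_i|V_i(f)-\theta_i|\le\sqrt{M/(4N)}$. The expected regrets differ by at most $K^3/N+K\sqrt{M/N}$. Let $N\to\infty$. ∎

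## B.5 Proofs of Section 4

**Proof of Theorem 4.1.** Cases I and III follow from Theorems 5.1 and 6.1. Case IV follows from (F3) and Theorem 6.1(c).

In case II, Theorem 5.2 gives $O(\ln K)$ because $M\le K$. The bound $O(\ell\ln(1+M/\ell))$ follows from Theorem 5.1 for $M\le\ell$, and from Theorem 5.3 for $\ell\le M\le\ln^2K$. For larger $M$, that expression is $\Omega(\ln K)$.

For the lower bound, $R_{\mathcal F}\ge1/2$ covers $K$ below any absolute constant. For larger $K$, let $n_0=\lfloor\ln K/\ln(800\ln^3K)\rfloor=\Theta(\ell)$. Apply Theorem 6.1(a) with

$$B=\ln K,\qquad n=\min\{M-1,n_0\},\qquad m=\min\{\lfloor(M-1)/n\rfloor,\lfloor\ln K\rfloor\}.$$

If $M-1\le n_0$, then $n\log_2(2m)=M-1\ge\frac12\ell\ln(1+M/\ell)$. Otherwise $n=\Theta(\ell)$ and $\log_2(2m)=\Theta(\min\{\ln(1+M/\ell),\ln\ln K\})$. Both cases give rate II. ∎

Theorem 4.2 is the special case of Theorem C.1 below in which every rule allows one action per situation.

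## B.6 Proofs of Section 7

A *lottery* is a finitely supported distribution on $\mathcal Z$.

**Proof of Theorem 7.1.** *Reduction.* At its single decision, the agent maximizes $\langle r,\phi_a\rangle$. Here $\phi_a$ is the distribution of outcomes after action $a$, averaged over the remaining steps. Let the situations be all tuples of lotteries $(\phi_a)_{a\in\mathcal A}$, and let $\mathcal F$ consist of the rules induced by $\mathcal R$. Every single-decision NConf-MDP is an instance for $\mathcal F$.

Conversely, every one-shot instance can be realized in this way. Split its absorbing states into copies labelled by outcomes, and let action $a$ draw the copy from $\phi_a$. Given the action, this draw is independent of $r$, so it reveals nothing. Theorem 4.1 therefore applies, and it remains to determine the case.

*Infinite dimensions.* Take $r_1,\dots,r_t\in\mathcal R$ linearly independent modulo constants. For any $u\in\mathbb R^t$, there is a finitely supported zero-sum vector $v$ with $\langle r_j,v\rangle=u_j$ for all $j$. A positive multiple of $v$ is a difference $\phi_1-\phi_2$ of lotteries. Assign $\phi_2$ to all actions other than 1.

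For $w$ in the simplex, the reward $\sum_jw_jr_j\in\mathcal R$ then chooses action 1 if $\langle w,u\rangle\ge0$, and action 2 otherwise. This has three consequences.

- For $t=2$, we obtain all thresholds on a segment, so $\mathfrak e=\infty$.
- For $t=3$, take any number of points on a circle inside the simplex. A line separates each from the others and from the circle's center, so $\mathfrak s=\infty$.
- In general, the vectors $u=e_j-e_t$ with $j<t$ give $t-1$ shattered situations. Thus $D=\infty$ implies $\mathfrak d=\infty$.

*Finite dimensions.* If $D<\infty$, a rule on $n$ situations is determined by the signs of at most $nA^2$ linear forms in $D$ variables. The number of sign patterns is polynomial in $n$, so $\mathfrak d<\infty$. If $D\le1$, there are at most three rules, and the regret is at most $2$.

Let $D=2$, and view rewards modulo constants as vectors in the plane. The rewards choosing a given action in a given situation are closed under nontrivial nonnegative combinations. In a star, none of the rewards inducing $f_1,\dots,f_n$ can therefore be such a combination of the others.

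Among five nonzero planar vectors, three consecutive ones in angular order span an angle of at most $4\pi/5$. The middle one is then a nonnegative combination of the other two. At most one vector of the star is zero, so $\mathfrak s\le5$.

*Reward feedback.* The upper bounds remain valid. For the lower bounds, fix $r_0\in\mathcal R$ and use the convex subclass $(1-\eta)r_0+\eta\mathcal R$, which has the same $D$. All its reward samples can be coupled with samples from $r_0$, except with probability $KH\eta$. Reward feedback thus reduces the minimax regret of this subclass by at most $K^2H\eta$. The lower-bound constants are absolute, so we may let $\eta\to0$. ∎

**Proof of Theorem 7.2.** Equivalent rewards induce the same rule. The upper bounds follow from $\mathfrak e\le N-1$ and (F3).

Suppose there are infinitely many equivalence classes. For any $n\ge2$, choose rewards $r^\sigma$, indexed by $\sigma\in\{\pm1\}^n$, that are pairwise linearly independent modulo constants. This is possible because a line through the origin contains only three classes. Choose a finite set $\mathcal Z_0$ on which they remain pairwise independent. Let $E$ be the space of zero-sum vectors on $\mathcal Z_0$.

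*The vectors $(|\langle r^\sigma,v\rangle|)_\sigma$, for $v\in E$, span $\mathbb R^{2^n}$.* Indeed, suppose $\sum_\sigma\alpha_\sigma|\langle r^\sigma,v\rangle|=0$ on $E$. The kernels of the $r^\sigma$ are distinct hyperplanes. At a point lying on just one kernel, all other terms are differentiable. The coefficient of that term must vanish, and so all coefficients vanish.

Fix $x\in[n]$, and let $\phi$ be uniform on $\mathcal Z_0$. By the spanning property, there are $v_1,\dots,v_L\in E$, signs $c_t$, and $\kappa>0$ such that

$$\sum_{t=1}^Lc_t\,|\langle r^\sigma,v_t\rangle|=\kappa\sigma_x\qquad\text{for all }\sigma.$$

After scaling down, all the vectors $\phi\pm v_t$ are lotteries.

Build a state $x$ at step 2 as follows. Action 1 leads with probability $\eta/L$ to each state $y_t$ with $c_t=1$. Every other action does the same for $c_t=-1$. The remaining probability goes to a neutral state. All these step-3 states have the same outcome.

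At $y_t$, action 1 draws an absorbing outcome from $\phi+v_t$, and the other actions draw it from $\phi-v_t$. At a neutral state, it is drawn from $\phi$. Consequently,

$$Q_o(x,1)-Q_o(x,2)=(H-3)\frac\eta L\kappa\sigma_x.$$

Agent $r^\sigma$ plays action 1 at $x$ if $\sigma_x=1$, and action 2 otherwise, for every $\eta\in(0,1)$. The $n$ states are therefore shattered. Duplicate the neutral and absorbing states to record the action at $x$. Pay the configurator a total of $1$ exactly when that action is 1.

Unless some $y_t$ is visited, the rest of each trajectory is independent of $\sigma$ given the action at $x$. Such a visit occurs during $K$ episodes with probability at most $K\eta$. The proof of Theorem 6.1(c) thus applies, with an additional error of at most $K^2\eta$. Let $\eta\to0$. ∎

# C Adversarial agent

Let each rule now assign a nonempty *set* $f(x)\subseteq\mathcal A$ to each situation, with $f(\bot)=\{1\}$. An agent of type $f$ may choose any action in $f(x)$, at random and depending on the whole history. Let $V_i^-(f)$ be the smallest expected return under configuration $i$ over such agents.

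The expected regret is $K\max_iV_i^-(f)$ minus the expected total return. The minimax regret takes the worst case over both $f$ and the agent. Define $\mathfrak e$ as the supremum of $n$ for which there are rules $f_0,\dots,f_n$ and pairs $(x_j,a_j)$ with

$$a_j\in f_0(x_j)\setminus f_j(x_j),\qquad a_t\in f_j(x_t)\ \text{ for }t<j.$$

For singleton sets, these are the earlier definitions.

**Theorem C.1.** *With these definitions, Theorem 4.2 holds for every class of set-valued rules.*

*Proof. Upper bound.* A trajectory refutes $g$ if it contains an action that $g$ does not allow. Choose $(I_k,g_k)$ to maximize $V_i^-(g)$ over configurations and unrefuted rules.

Consider a policy that follows the agent until the agent first chooses an action not allowed by $g_k$. From that step on, the policy plays allowed actions. Its expected return is at least $V_{I_k}^-(g_k)\ge\max_iV_i^-(f)$. Its trajectory differs from the agent's only if $g_k$ is refuted. The expected regret of the episode is thus at most the probability of refuting $g_k$. As in Theorem 5.1, there are at most $\mathfrak e$ such refutations.

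*Lower bound.* Take a sequence of length $n$ as above. Put $\beta=\delta^3/(4n)$ and $w_j=\beta^{j-1}/2$. Use a one-shot instance with a safe configuration of value $1/2$.

Configuration $j\in[n]$ reaches its own decision state with probability $w_j$. That state has situation $x_j$ and winning set $f_j(x_j)$. The configuration reaches a sure win with probability $1/2-(1-\delta)w_j$, and a sure loss otherwise. Its value is $1/2+\delta w_j$ if the agent plays a winning action, and $1/2-(1-\delta)w_j$ if not.

Agent $0$ has type $f_0$ and plays $a_t$ in configuration $t$. Agent $j\ge1$ has type $f_j$. It plays $a_t$ in configurations $t<j$, and fixed allowed actions in the others. Suppose an algorithm has expected regret at most $n$ against all these agents. Let $\sigma_j$ be the first episode that visits the decision state of configuration $j$.

Against agent $j$, the benchmark is at least $1/2+\delta w_j$, which is the value of configuration $j$. Every other configuration falls short of this by at least $\delta w_j/2$. Therefore

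$$\mathbb E\min\{\sigma_j,K\}\le\frac{2n}{\delta w_j}+\frac1{w_j}\le\frac{3n}{\delta w_j}.$$

Put $T_j=\lceil3n/(\delta^2w_j)\rceil$. Then $T_j\le4n/(\delta^2w_j)\le\beta^{-n}\le K$, and Markov's inequality gives $\Pr(\sigma_j>T_j)\le\delta$.

The interactions with agents $0$ and $j$ agree until a decision state of index at least $j$ is reached. One of index greater than $j$ is reached within $T_j$ episodes with probability at most $T_j\beta w_j\le\delta$. Hence $\Pr(\sigma_j\le K)\ge1-2\delta$ against agent $0$.

Against agent $0$, a play of configuration $j$ costs $(1-\delta)w_j$ and visits its decision state with probability $w_j$. That configuration therefore contributes at least $(1-\delta)(1-2\delta)\ge1-3\delta$ to the expected regret. Summing over $j$ completes the proof. ∎

Appendix C of [1] considers an agent that may switch among its strong Stackelberg responses. It obtains bounded regret under a reachability assumption and leaves the general case open. Theorem C.1 removes that assumption.

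To see this, take the situations to be the triples $(i,s,h)$. For each agent reward, allow the actions that maximize the agent's value and, among those, the configurator's value, computed by backward induction. Strong Stackelberg responses use only these actions almost surely. Every policy using only these actions attains the strong Stackelberg value of its configuration. The pairs $(x_j,a_j)$ in the definition of $\mathfrak e$ are distinct, so the expected regret is at most $M|\mathcal S|HA$ for every $K$.
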